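\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tail}{\overline{\Phi}}
\DeclareMathOperator{\patt}{patt}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}

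\begin{document}
\title{Necessary and sufficient conditions for strong pattern recovery by SLOPE when the design matrix is arbitrary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sorted $\ell_1$ Penalized Estimator (SLOPE) sets some regression coefficients to zero and gives others a common absolute value. Skalski, Graczyk, Ko\l{}odziejek and Wilczy\'nski gave sufficient conditions for SLOPE to recover this pattern almost surely, whatever the true coefficients are. They assumed an orthogonal design, Gaussian errors and a fixed number $p$ of predictors. We give a necessary and sufficient condition for the same conclusion, valid for arbitrary designs, errors and tuning sequences: the least squares error must eventually satisfy $2p^2$ explicit linear inequalities, and a bias term must tend to zero. For Gaussian errors the inequalities reduce to the convergence of one series. In the orthogonal design we find the worst-case probability of failure up to absolute constants, which gives an exact series criterion for growing $p$. As an application, a linear program with $O(p^3)$ constraints decides whether a given Gram matrix admits a consistent tuning.
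\end{abstract}

\section{Introduction}
\subsection{Introduction and motivations}

Consider the linear model $Y=X\beta+\eps$ with a design matrix $X\in\R^{n\times p}$, unknown coefficients $\beta\in\R^p$ and errors $\eps\in\R^n$. When $\rank X=p$, we put
\[
G=X'X,\qquad K=G^{-1},\qquad z=KX'\eps=\hat\beta^{\rm OLS}-\beta .
\]
The ordinary least squares estimator $\hat\beta^{\rm OLS}$ does not simplify the model. LASSO~\cite{lasso} does so by producing zeros. SLOPE~\cite{slope,zeng}, which extends OSCAR~\cite{oscar}, also produces clusters of coefficients with equal absolute values. It is any minimizer $\hat\beta$ of
\begin{equation}\label{eq:slope}
\frac12\|Y-Xb\|_2^2+J_\Lambda(b),\qquad J_\Lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)},
\end{equation}
where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. Throughout, the tuning vector $\Lambda=(\lambda_1,\dots,\lambda_p)'$ satisfies $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $\lambda_1>0$. The structure which SLOPE can detect was identified by Schneider and Tardivel.

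\begin{definition}[SLOPE pattern~\cite{geom,modrec}]
The pattern of $b\in\R^p$ is the vector with coordinates $\patt(b)_i=\sign(b_i)r_i$, where $r_i$ is the number of distinct nonzero values among $|b_1|,\dots,|b_p|$ that do not exceed $|b_i|$. SLOPE \emph{recovers the pattern of} $\beta$ if some minimizer of~\eqref{eq:slope} has the same pattern as $\beta$.
\end{definition}

For instance, $\patt(7,-2,0,-7)=(2,-1,0,-2)$. If $\rank X=p$, the minimizer is unique. We write $\cM_p$ for the finite set of all patterns. For $\Delta>0$, let $B_\Delta$ be the set of $\beta$ such that any two distinct numbers among $0,|\beta_1|,\dots,|\beta_p|$ differ by at least $\Delta$. Thus $\Delta\cM_p\subset B_\Delta$, and every $\beta$ lies in some $B_\Delta$.

Our starting point is the main theorem of Skalski, Graczyk, Ko\l{}odziejek and Wilczy\'nski~\cite[Theorem 4.3]{source}. Let $p$ be fixed, let $X'X=nI_p$ for each $n$, and let $\eps^{(n)}\sim N(0,\sigma^2I_n)$, with any dependence between different $n$. Suppose that for some $\delta>0$
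\begin{equation}\label{eq:old}
\frac{\lambda_1^{(n)}}{n}\to0,\qquad
\liminf_{n\to\infty}\frac{\lambda_i^{(n)}-\lambda_{i+1}^{(n)}}{\sqrt n\,(\log n)^{1/2+\delta}}>0\quad(1\le i\le p),
\end{equation}
where $\lambda^{(n)}_{p+1}=0$ (see Remark~\ref{rem:last} on the case $i=p$). Then for \emph{every} $\beta$, almost surely, SLOPE recovers the pattern of $\beta$ for all large $n$. It matters that one tuning sequence serves all $\beta$, since the pattern is unknown.

The results known for other designs concern one pattern at a time. Bogdan et al.~\cite{modrec} characterize the recovery of a given pattern and introduce its irrepresentability condition. Under the open form of that condition, with $X'X/n$ convergent and $\Lambda^{(n)}=c_n\Lambda$, they prove consistency in pattern recovery. Their almost sure result, for i.i.d.\ observations, requires $c_n/n\to0$ and $c_n/\sqrt{n\log\log n}\to\infty$. Hejn\'y et al.~\cite{hejny} compute the limiting probability of recovery for $c_n$ of order $\sqrt n$, and Graczyk et al.~\cite{unified} extend irrepresentability to polyhedral gauges. To obtain the conclusion of~\cite{source} from such results, one would have to check more than $2^pp!$ patterns. For LASSO there is a shortcut. Meinshausen, Rocha and Yu~\cite{mry} observed that diagonal dominance of $K$ gives irrepresentability for all supports; see also~\cite{duan}. We know of no earlier counterpart for SLOPE.

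In this article we determine exactly when the conclusion of~\cite{source} holds. Theorem~\ref{thm:main} does this with no assumptions on the designs, the errors or the tuning. For Gaussian errors and arbitrary deterministic designs, the criterion is that $\rank X=p$ for large $n$ and
\[
\lambda_1^{(n)}\max_iK^{(n)}_{ii}\to0,\qquad \sum_n\tail(\rho_n/\sigma)<\infty .
\]
Here $\tail$ is the standard normal tail function and $\rho_n$ is the minimum of at most $p^3$ explicit linear functions of $\Lambda^{(n)}$. The criterion also sharpens~\eqref{eq:old} in the orthogonal design, where the critical gap between consecutive weights turns out to be $2\sigma\sqrt{n\log n}$. The proof rests on a geometric fact: the patterns with exactly one tie or exactly one zero control all the other patterns.

\subsection{Outline of the paper}
Section~\ref{sec:geom} proves this fact and derives a deterministic characterization of the recovery of all patterns, with a version for sparse vectors that allows $p>n$. Section~\ref{sec:prob} bounds the probability of failure from both sides. Section~\ref{sec:asymp} contains the asymptotic criteria, including the sharp constant for i.i.d.\ observations and the largest admissible growth of $p$ in the orthogonal design. Section~\ref{sec:appl} describes the designs for which a consistent tuning exists. The longer computations are in the Appendix.

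\section{Approach by the edges of the dual ball}\label{sec:geom}
\subsection{Technical results}

Let $W$ be the group of signed permutation matrices and let $e_1,\dots,e_p$ be the standard basis. Put $a_k=e_k-e_{k+1}$ for $k<p$, $a_p=e_p$, and
\begin{align*}
\cD&=\{b:\ a_k'b\ge0\text{ for all }k\}=\{b:\ b_1\ge\dots\ge b_p\ge0\},\\
\cR&=\{wa_k:\ w\in W,\ k\le p\}=\{\pm e_i\}\cup\{\pm e_i\pm e_j:\ i<j\}.
\end{align*}
The set $\cR$ has $2p^2$ elements. The cones $w\cD$ cover $\R^p$. On $w\cD$ we have $J_\Lambda(b)=b'w\Lambda$, and no function $b\mapsto\alpha'b$ with $\alpha\in\cR$ takes values of both signs there. The sets
\[
W_b=\{w\in W:\ b\in w\cD\},\qquad
V_b=\{\alpha\in\cR:\ \alpha'b=0\}^{\perp}
\]
depend only on $\patt(b)$. A vector $u$ lies in $V_b$ exactly when $u_i=0$ for $b_i=0$ and $\sign(b_i)u_i$ is constant on each cluster of $b$.

\begin{fact}[cf.~\cite{geom}]\label{fact:sub}
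$\partial J_\Lambda(b)=\conv\{w\Lambda:\ w\in W_b\}$.
\end{fact}

Indeed, $J_\Lambda(x)=\max_{w\in W}x'w\Lambda$ by the rearrangement inequality. The cones $w\cD$ with $w\in W_b$ cover a neighbourhood of $b$. There the maximum may be restricted to $W_b$, and the remaining linear functions all agree at $b$. In particular, $C_\Lambda=\conv\{w\Lambda:w\in W\}=\partial J_\Lambda(0)$ is the dual unit ball. A vector $\hat\beta$ minimizes~\eqref{eq:slope} if and only if
\begin{equation}\label{eq:kkt}
X'\eps+X'X(\beta-\hat\beta)\in\partial J_\Lambda(\hat\beta).
\end{equation}

The next lemma extends the familiar fact that a compact convex set which meets every closed orthant contains the origin.

\begin{lemma}\label{lem:hull}
Let $\beta\in\R^p$, and let a point $u_w\in w\cD$ be given for each $w\in W_\beta$. Then $\conv\{u_w:\ w\in W_\beta\}$ meets $V_\beta$.
\end{lemma}

\begin{proof}
Otherwise, by strict separation, there is $h\in V_\beta^\perp$ with $h'u_w<0$ for all $w\in W_\beta$. Choose a basis $(\alpha_j)$ of $V_\beta^\perp$ from $\{\alpha\in\cR:\alpha'\beta=0\}$. Since $\cR=-\cR$, we may assume that $h=\sum_jc_j\alpha_j$ with $c_j\ge0$. Take $x$ with $\alpha_j'x=1$ for all $j$. One of the cones $w\cD$ contains $\beta+tx$ for a sequence $t\downarrow0$. This cone is closed, so $w\in W_\beta$. As $\alpha_j'(\beta+tx)=t>0$, each function $b\mapsto\alpha_j'b$ is nonnegative on $w\cD$. Hence $h'u_w\ge0$, a contradiction.
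\end{proof}

\subsection{The recovery polytope}

\begin{definition}\label{def:Q}
Let $\rank X=p$. For $\alpha\in\cR$ put
\[
m_\alpha=m_\alpha(G,\Lambda)=\min\{\alpha'Kw\Lambda:\ w\in W,\ wa_k=\alpha\text{ for some }k\}.
\]
The \emph{recovery polytope} is
\[
Q=\{x\in\R^p:\ \alpha'x\le m_\alpha\text{ for all }\alpha\in\cR\}.
\]
The \emph{margin} and the \emph{bias level} are
\[
\rho=\rho(G,\Lambda)=\min_{\alpha\in\cR}\frac{m_\alpha}{\sqrt{\alpha'K\alpha}},
\qquad \eta=\lambda_1\max_iK_{ii}.
\]
\end{definition}

Replacing $w$ by $-w$ shows that $m_{-\alpha}=m_\alpha$. Therefore $Q\ne\emptyset$ if and only if $0\in Q$, that is, $\rho\ge0$. With the notation $u_w=Kw\Lambda-z$, the definition says that
\begin{equation}\label{eq:cones}
z\in Q\iff u_w\in w\cD\ \text{ for every }w\in W.
\end{equation}
A related condition, imposed on cones of every dimension, defines the pseudo-cubical values of Nathanson and Ross~\cite{normal}.

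The minimum over $W$ can be computed by sorting. Let $\Lambda^{[k]}$ be $\Lambda$ without the entries $k$ and $k+1$, so that $\Lambda^{[p]}=(\lambda_1,\dots,\lambda_{p-1})'$. Put $A_i=J_{\Lambda^{[p]}}\big((K_{il})_{l\ne i}\big)$. Empty sums are zero.

\begin{lemma}\label{lem:explicit}
We have $m_{e_i}=\lambda_pK_{ii}-A_i$. For $i\ne j$ and $s=\pm1$,
\begin{align*}
m_{e_i-se_j}=\min_{k<p}\Big\{&\lambda_k\min(K_{ii},K_{jj})-\lambda_{k+1}\max(K_{ii},K_{jj})\\
&-s(\lambda_k-\lambda_{k+1})K_{ij}-J_{\Lambda^{[k]}}\big((K_{il}-sK_{jl})_{l\ne i,j}\big)\Big\}.
\end{align*}
\end{lemma}

The proof is in the Appendix. For fixed $G$, the lemma expresses $\rho$ as the minimum of $p+p(p-1)^2\le p^3$ linear functions of $\Lambda$. If $G=nI_p$, then
\begin{equation}\label{eq:rhoON}
\rho=\min\Big\{\frac{\lambda_p}{\sqrt n},\ \min_{k<p}\frac{\lambda_k-\lambda_{k+1}}{\sqrt{2n}}\Big\},\qquad\eta=\frac{\lambda_1}{n}.
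\end{equation}

Each inequality defining $Q$ is forced by a pattern with one tie or one zero. For strictly decreasing positive weights, these patterns correspond to the edges of $C_\Lambda$.

\begin{lemma}\label{lem:edge}
Let $\rank X=p$ and $\alpha\in\cR$. There is a pattern $M_\alpha$, depending only on $\alpha$, $G$ and $\Lambda$, with the following property. If $\patt(\beta)=M_\alpha$ and SLOPE recovers the pattern of $\beta$, then $\alpha'z\le m_\alpha$.
\end{lemma}

\begin{proof}
Let $(w,k)$ attain the minimum defining $m_\alpha$. Define $\gamma$ by $a_k'\gamma=0$ and $a_l'\gamma=1$ for $l\ne k$, and let $M_\alpha=w\gamma$. Then $W_{M_\alpha}=\{w,w\tau\}$, where $\tau$ swaps the coordinates $k$ and $k+1$ if $k<p$, and changes the sign of the last coordinate if $k=p$. We have $w\tau\Lambda=w\Lambda-c\alpha$, with $c=\lambda_k-\lambda_{k+1}$ or $c=2\lambda_p$, respectively. If $\beta$ and $\hat\beta$ both have the pattern $M_\alpha$, then Fact~\ref{fact:sub} and~\eqref{eq:kkt} give
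\[
z+\beta-\hat\beta=K(w\Lambda-t\alpha)\quad\text{for some }t\in[0,c].
\]
Since $\alpha'\beta=\alpha'\hat\beta=0$, we get $\alpha'z=m_\alpha-t\,\alpha'K\alpha\le m_\alpha$.
\end{proof}

\subsection{Recovery of all patterns}

In the main result of this section $X$, $\eps$ and $\Lambda$ are fixed, and $Y=X\beta+\eps$ varies with $\beta$.

\begin{theorem}\label{thm:det}
Let $X$, $\eps$, $\Lambda$ and $\Delta>0$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item If $\rank X=p$, $z\in Q$ and $\eta<\Delta/2$, then SLOPE recovers the pattern of every $\beta\in B_\Delta$, and $\|\hat\beta-\beta\|_\infty\le2\eta$.
\item If SLOPE recovers the pattern of every $\beta\in\Delta\cM_p$, then $\rank X=p$, $z\in Q$ and $\eta<3\Delta/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the rearrangement inequality, for all $w\in W$ and all $i$,
\begin{equation}\label{eq:offdiag}
\Big|\sum_{l\ne i}K_{il}(w\Lambda)_l\Big|\le A_i .
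\end{equation}

(a) Since $|z_i|\le m_{e_i}=\lambda_pK_{ii}-A_i$, inequality~\eqref{eq:offdiag} gives
\[
|(u_w)_i|\le(\lambda_1+\lambda_p)K_{ii}\le2\eta .
\]
Fix $\beta\in B_\Delta$. By~\eqref{eq:cones} and Lemma~\ref{lem:hull}, some convex combination $u$ of the points $u_w$, $w\in W_\beta$, lies in $V_\beta$. By Fact~\ref{fact:sub}, $u=K\pi-z$ with $\pi\in\partial J_\Lambda(\beta)$.

For $w\in W_\beta$ the vectors $\beta$ and $u_w$ lie in the same cone $w\cD$. Hence $\sign(\beta_i)u_i\in[0,2\eta]$ for all $i$. Consequently, passing from $\beta$ to $b=\beta-u$ keeps the zeros and lowers the absolute value of each cluster by an amount in $[0,2\eta]$. As $2\eta<\Delta$, we obtain $\patt(b)=\patt(\beta)$. Therefore
\[
X'\eps+G(\beta-b)=G(z+u)=\pi\in\partial J_\Lambda(b),
\]
and $b=\hat\beta$ by~\eqref{eq:kkt}.

(b) Let $\omega=(p,p-1,\dots,1)'$. Suppose that $Xh=0$ with $0\ne h\in w\cD$. A vector $b$ with the pattern $w\omega$ is interior to $w\cD$. For small $t>0$, the vector $b-th$ has the same fit as $b$ and the smaller penalty $J_\Lambda(b)-tJ_\Lambda(h)$. So the pattern $w\omega$ cannot be recovered. This proves $\rank X=p$.

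Lemma~\ref{lem:edge} now gives $z\in Q$. Hence $0\in Q$, and in particular $A_i\le\lambda_pK_{ii}$.

It remains to bound $\eta$. Fix $i$ and choose $w$ with $we_p=e_i$ and $e_i'Kw\Lambda=\lambda_pK_{ii}+A_i$. For $\beta=\pm\Delta w\omega$, condition~\eqref{eq:kkt} gives $\hat\beta=\beta-u_{\pm w}$. The sign of $\hat\beta_i$ is correct, so $\Delta-\lambda_pK_{ii}-A_i\pm z_i>0$. Adding these two inequalities, we get
\[
2A_i\le\lambda_pK_{ii}+A_i<\Delta .
\]
For $\beta=\pm\Delta e_i$, the $i$th coordinate of~\eqref{eq:kkt} gives
\[
0<G_{ii}|\hat\beta_i|=G_{ii}\Delta-\lambda_1\pm(X'\eps)_i ,
\]
so $\lambda_1/G_{ii}<\Delta$. Finally, $Kw\Lambda\in w\cD$ for all $w$, because $0\in Q$. Apply Lemma~\ref{lem:hull} to these points with $\beta=e_i$. It yields $\pi\in\partial J_\Lambda(e_i)$ and $t\in\R$ with $K\pi=te_i$. Then $\lambda_1=\pi_i=tG_{ii}$, and by~\eqref{eq:offdiag}
\[
\lambda_1K_{ii}\le e_i'K\pi+A_i=\frac{\lambda_1}{G_{ii}}+A_i<\frac{3\Delta}{2}.\qedhere
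\]
\end{proof}

If $p>n$, some pattern is always missed. The theorem then applies to vectors with restricted support. Below, $X_S$ consists of the columns of $X$ indexed by $S$.

\begin{corollary}\label{cor:sparse}
Let $S\subset\{1,\dots,p\}$ have $s$ elements, $1\le s<p$. Both parts of Theorem~\ref{thm:det} hold for the vectors $\beta$ supported in $S$, after the following changes. The rank condition becomes $\rank X_S=s$. The objects $z,Q,\eta,u_w$ are computed from $X_S$ and $(\lambda_1,\dots,\lambda_s)$. The condition $z\in Q$ is supplemented by
\begin{equation}\label{eq:off}
X_{S^c}'(\eps+X_Su_w)\in C_{(\lambda_{s+1},\dots,\lambda_p)}\quad\text{for all signed permutations $w$ of }\R^s.
\end{equation}
\end{corollary}

\begin{proof}
By Fact~\ref{fact:sub}, for $b$ supported in $S$ we have
\[
\partial J_\Lambda(b)\supset\partial J_{(\lambda_1,\dots,\lambda_s)}(b_S)\times C_{(\lambda_{s+1},\dots,\lambda_p)},
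\]
with equality if the support equals $S$. In (a), the problem restricted to $S$ is solved by $\beta_S-u$ with $u\in\conv\{u_w\}$. By~\eqref{eq:off} and convexity, its extension by zeros satisfies~\eqref{eq:kkt}. In (b), a minimizer supported in $S$ solves the restricted problem, so Theorem~\ref{thm:det}(b) applies to that problem. For $\beta_S=\Delta w(s,\dots,1)'$ the minimizer has $\hat\beta_S=\beta_S-u_w$, and the case of equality above gives~\eqref{eq:off}.
\end{proof}

\section{Properties of SLOPE under Gaussian errors}\label{sec:prob}

In this section $X$ and $\Lambda$ are deterministic and $\eps\sim N(0,\sigma^2I_n)$ with $\sigma>0$. Let $\err(\beta)$ be the probability that SLOPE does not recover the pattern of $\beta$.

\subsection{General design}

\begin{proposition}\label{prop:gauss}
Let $\Delta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\rank X=p$ and $\eta<\Delta/2$, then $\sup_{\beta\in B_\Delta}\err(\beta)\le2p^2\,\tail(\rho/\sigma)$.
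\item If $\rank X=p$, then $\max_{\beta\in\Delta\cM_p}\err(\beta)\ge\tail(\rho/\sigma)$.
\item If $\rank X<p$ or $\eta\ge3\Delta/2$, then $\max_{\beta\in\Delta\cM_p}\err(\beta)\ge1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\alpha'z\sim N(0,\sigma^2\alpha'K\alpha)$. Part (a) follows from Theorem~\ref{thm:det}(a) and a union bound over $\cR$. Part (b) follows from Lemma~\ref{lem:edge}, applied to an $\alpha$ attaining $\rho$.

For (c) we use a known symmetry argument, cf.~\cite[Theorem 4.6]{unified}. If $\err(\beta)<1/2$, then there is an error vector $\eps$ such that the pattern of $\beta$ is recovered both for $\eps$ and for $-\eps$. The vectors with a given pattern form a convex set and share one convex subdifferential. Averaging the two relations~\eqref{eq:kkt} therefore shows that the pattern is recovered for $\eps=0$. If this holds for all $\beta\in\Delta\cM_p$, then Theorem~\ref{thm:det}(b) gives $\rank X=p$ and $\eta<3\Delta/2$.
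\end{proof}

\subsection{Orthogonal design}

For $X'X=nI_p$ the bounds can be matched up to absolute constants, for all values of the parameters. Put
\[
t_0=\frac{n\Delta-\lambda_1}{\sigma\sqrt n},\qquad
t_i=\frac{\lambda_i-\lambda_{i+1}}{\sigma\sqrt{2n}}\quad(1\le i<p),\qquad
t_p=\frac{\lambda_p}{\sigma\sqrt n},
\]
and
\begin{equation}\label{eq:T}
T=\sum_{i=0}^p\tail(t_i).
\end{equation}

\begin{theorem}\label{thm:ON}
If $X'X=nI_p$, then for all $p$, $\Lambda$ and $\Delta>0$,
\[
1-e^{-T/2}\le\max_{\beta\in\Delta\cM_p}\err(\beta)\le\sup_{\beta\in B_\Delta}\err(\beta)\le13\,T .
\]
\end{theorem}

The proof is in the Appendix.

\section{Asymptotic properties of SLOPE}\label{sec:asymp}

We now consider models $Y^{(n)}=X^{(n)}\beta+\eps^{(n)}$ with $X^{(n)}\in\R^{n\times p_n}$ and tuning vectors $\Lambda^{(n)}$, all defined on one probability space. The index $n$ marks the objects attached to the $n$th model. For $p_n=p$ fixed, we call SLOPE \emph{strongly pattern consistent} if for every $\beta\in\R^p$, almost surely, it recovers the pattern of $\beta$ for all large $n$. This is the conclusion of~\cite[Theorem 4.3]{source}.

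\subsection{Strong consistency of pattern recovery}

\begin{theorem}\label{thm:main}
Let $X^{(n)}$, $\eps^{(n)}$ and $\Lambda^{(n)}$ be arbitrary, possibly random, and the same for all $\beta$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, $\rank X^{(n)}=p_n$ and $z_n\in Q_n$ for all large $n$, and $\eta_n\to0$.
\item Almost surely, for every $\Delta>0$ there is $n_0$ such that for $n\ge n_0$ SLOPE recovers the pattern of every $\beta\in B_\Delta\subset\R^{p_n}$.
\end{enumerate}
If $p_n=p$ is fixed, they are also equivalent to
\begin{enumerate}[label=(\alph*),start=3]
\item SLOPE is strongly pattern consistent.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence of (a) and (b) is Theorem~\ref{thm:det}, applied at each point of the probability space. For fixed $p$, (b) implies (c), since each $\beta$ lies in some $B_\Delta$.

Assume (c). The sets $j^{-1}\cM_p$, $j=1,2,\dots$, are finite. So, almost surely, for every $j$ and all sufficiently large $n$, SLOPE recovers the patterns of all vectors in $j^{-1}\cM_p$. For such $n$, Theorem~\ref{thm:det}(b) gives full rank, $z_n\in Q_n$ and $\eta_n<3/(2j)$. This is (a).
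\end{proof}

For Gaussian errors the condition becomes deterministic.

\begin{theorem}\label{thm:series}
Let $p$ be fixed, let $X^{(n)}$ and $\Lambda^{(n)}$ be deterministic, and let $\eps^{(n)}\sim N(0,\sigma^2I_n)$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item SLOPE is strongly pattern consistent for every joint law of $(\eps^{(n)})_n$ with these marginals.
\item SLOPE is strongly pattern consistent when the vectors $\eps^{(n)}$ are independent.
\item There is $n_0$ such that $\rank X^{(n)}=p$ for $n\ge n_0$, and
\[
\eta_n\to0,\qquad\sum_{n\ge n_0}\tail(\rho_n/\sigma)<\infty .
\]
\end{enumerate}
Moreover, $\err_n(\beta)\to0$ for every $\beta$ if and only if (c) holds with the convergence of the series replaced by $\rho_n\to\infty$.
\end{theorem}

\begin{proof}
By the two Borel--Cantelli lemmas, each of (a) and (b) is equivalent to
\begin{equation}\label{eq:summable}
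\sum_n\err_n(\beta)<\infty\quad\text{for every }\beta .
\end{equation}
Proposition~\ref{prop:gauss}(a) shows that (c) implies~\eqref{eq:summable}. Conversely, \eqref{eq:summable} implies that $\max_{\beta\in\Delta\cM_p}\err_n(\beta)$ is summable for each $\Delta>0$. Proposition~\ref{prop:gauss}(c) then gives full rank and $\eta_n<3\Delta/2$ for large $n$, so $\eta_n\to0$. Proposition~\ref{prop:gauss}(b) gives the convergence of the series. The last assertion follows from the same three bounds, with convergence to zero in place of summability.
\end{proof}

Neither $G_n/n$ nor $\Lambda^{(n)}/\lambda_1^{(n)}$ is required to converge. By~\eqref{eq:rhoON}, the exact replacement for~\eqref{eq:old} is the following.

\begin{corollary}\label{cor:ON}
If $G_n=nI_p$, then the statements (a)--(c) of Theorem~\ref{thm:series} hold if and only if $\lambda_1^{(n)}/n\to0$ and
\[
\sum_n\bigg[\tail\Big(\frac{\lambda_p^{(n)}}{\sigma\sqrt n}\Big)+\sum_{i<p}\tail\Big(\frac{\lambda_i^{(n)}-\lambda_{i+1}^{(n)}}{\sigma\sqrt{2n}}\Big)\bigg]<\infty .
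\]
For $p\ge2$ and $\lambda_i^{(n)}=(c_0+c_1(p-i))\,\sigma\sqrt{n\log n}$, this means $c_0>\sqrt2$ and $c_1>2$.
\end{corollary}

\begin{remark}\label{rem:last}
In~\cite{source} the second condition in~\eqref{eq:old} is stated for $i<p$ only, but the proof also uses it for $i=p$. The corollary shows that a lower bound on $\lambda_p^{(n)}$ cannot be omitted.
\end{remark}

If the samples are nested, smaller weights suffice. Theorem~\ref{thm:main} then gives the exact constant on the scale $\sqrt{n\log\log n}$ used in~\cite{modrec}.

\begin{corollary}\label{cor:lil}
Let $p$ be fixed and let $(x_i,\epsilon_i)$, $i\ge1$, be i.i.d.\ with $x_i$ independent of $\epsilon_i$. Assume that $\Sigma=\E x_ix_i'$ is finite and positive definite, $\E\epsilon_i=0$ and $\E\epsilon_i^2=\sigma^2\in(0,\infty)$. Let $X^{(n)}$ have rows $x_1',\dots,x_n'$ and let $\eps^{(n)}=(\epsilon_1,\dots,\epsilon_n)'$. Let $\Lambda^{(n)}=c_n\Lambda$ be deterministic, with $c_n/n\to0$ and $\rho(\Sigma,\Lambda)>0$. Then SLOPE is strongly pattern consistent if
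\[
\liminf_{n\to\infty}\frac{c_n}{\sqrt{2n\log\log n}}>\frac{\sigma}{\rho(\Sigma,\Lambda)}.
\]
It is not strongly pattern consistent if the upper limit of this ratio is less than $\sigma/\rho(\Sigma,\Lambda)$.
\end{corollary}

\begin{proof}
All statements below hold almost surely. By the law of large numbers, $nK_n\to\Sigma^{-1}$. Hence $\eta_n\to0$ and
\[
n\,m_\alpha(G_n,c_n\Lambda)=c_n\big(m_\alpha(\Sigma,\Lambda)+o(1)\big).
\]
Let $h_n=\sqrt{2n\log\log n}$ and $\xi_n=\sum_{i\le n}x_i\epsilon_i$. For each fixed $v$, the Hartman--Wintner law of the iterated logarithm~\cite{hw} gives $\limsup v'\xi_n/h_n=\sigma\sqrt{v'\Sigma v}$. Thus $\xi_n=O(h_n)$ and $nz_n=\Sigma^{-1}\xi_n+o(h_n)$, so that
\[
\limsup_{n\to\infty}\frac{n\,\alpha'z_n}{h_n}=\sigma\sqrt{\alpha'\Sigma^{-1}\alpha},\qquad\alpha\in\cR .
\]
Under the first assumption, all the inequalities defining $Q_n$ hold at $z_n$ for large $n$. Under the second, the inequality for an $\alpha$ attaining $\rho(\Sigma,\Lambda)$ fails infinitely often. Theorem~\ref{thm:main} completes the proof.
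\end{proof}

\subsection{Asymptotic pattern recovery in the orthogonal design of growing dimension}

When $p_n$ grows, the bounds of Proposition~\ref{prop:gauss} differ by the factor $2p_n^2$, and we do not obtain an exact series test for general designs. In the orthogonal design we do. Let $G_n=nI_{p_n}$ and $\eps^{(n)}\sim N(0,\sigma^2I_n)$, and let $\Delta_n>0$ be arbitrary. Call a deterministic tuning sequence \emph{consistent at separation} $(\Delta_n)$ if, for every sequence $\beta^{(n)}\in B_{\Delta_n}$ and every joint law of the errors, SLOPE almost surely recovers the pattern of $\beta^{(n)}$ for all large $n$.

\begin{theorem}\label{thm:growing}
Let $T_n$ be given by~\eqref{eq:T} with $\Delta=\Delta_n$, and let $L_n=2+\sqrt2(p_n-1)$.
\begin{enumerate}[label=(\alph*)]
\item A tuning sequence is consistent at separation $(\Delta_n)$ if and only if $\sum_nT_n<\infty$.
\item Such a sequence exists if and only if
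\begin{equation}\label{eq:exist}
\sum_np_n\,\tail\Big(\frac{\sqrt n\,\Delta_n}{\sigma L_n}\Big)<\infty .
\end{equation}
In that case one may take $\lambda_i^{(n)}=n\Delta_n\big(1+\sqrt2(p_n-i)\big)/L_n$, which does not involve $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Sufficiency follows from the upper bound in Theorem~\ref{thm:ON} and the first Borel--Cantelli lemma. If $\sum T_n=\infty$, then $\sum(1-e^{-T_n/2})=\infty$. Take independent errors and $\beta^{(n)}$ maximizing $\err_n$ over $\Delta_n\cM_{p_n}$. By the lower bound and the second Borel--Cantelli lemma, recovery fails infinitely often.

(b) Let $r_n=\sqrt n\Delta_n/(\sigma L_n)$. For the displayed weights every $t_i$ equals $r_n$, so $T_n=(p_n+1)\tail(r_n)$. Conversely, every tuning vector satisfies
\[
t_0+\sqrt2\sum_{0<i<p_n}t_i+t_{p_n}=L_nr_n .
\]
If $\sum T_n<\infty$, then all $t_i$ are nonnegative for large $n$. Since $\tail$ is convex on $[0,\infty)$, Jensen's inequality gives $\sqrt2\,T_n\ge L_n\tail(r_n)\ge\sqrt2\,p_n\tail(r_n)$.
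\end{proof}

\begin{example}
Let $\Delta_n=\Delta$ and $p_n\sim c\sqrt{n/\log n}$. The terms of~\eqref{eq:exist} equal $n^{1/2-\Delta^2/(4\sigma^2c^2)+o(1)}$. So a consistent tuning exists if $c<\Delta/(\sqrt6\,\sigma)$, and none exists if $c>\Delta/(\sqrt6\,\sigma)$.
\end{example}

\section{Applications and examples}\label{sec:appl}

We now ask how far from orthogonal a design may be. We work in the setting of Theorem~\ref{thm:series} and assume that $G_n/n\to\Sigma$, where $\Sigma$ is positive definite. Put
\[
\rho^*(\Sigma)=\max\{\rho(\Sigma,\Lambda):\ 1=\lambda_1\ge\dots\ge\lambda_p\ge0\}.
\]
By Lemma~\ref{lem:explicit}, this is the value of a linear program with $O(p^3)$ constraints.

\begin{proposition}\label{prop:lp}
If $\rho^*(\Sigma)>0$ and $\Lambda$ attains the maximum, then SLOPE with $\Lambda^{(n)}=n^{2/3}\Lambda$ is strongly pattern consistent. If $\rho^*(\Sigma)<0$, or if $\rho^*(\Sigma)=0$ and $G_n=n\Sigma$, then for every tuning sequence there is $\beta$ with $\err_n(\beta)\ge1/2$ for infinitely many $n$.
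\end{proposition}

\begin{proof}
The function $\rho$ is continuous, and $\rho(G_n,c\Lambda)=c\,n^{-1/2}\rho(G_n/n,\Lambda)$ for $c>0$. In the first case $\rho_n\sim n^{1/6}\rho^*(\Sigma)$ and $\eta_n=O(n^{-1/3})$, so Theorem~\ref{thm:series} applies. The normalized tuning vectors form a compact set, so $\rho^*$ is continuous. In the other cases we therefore have $\rho_n\le0$ for large $n$, whatever the tuning. The claim follows from Proposition~\ref{prop:gauss}(b), as $\cM_p$ is finite.
\end{proof}

A design with $\rho^*(\Sigma)<0$ may still allow the recovery of particular patterns, for which we refer to~\cite{modrec}.

\begin{example}[Orthogonal columns of unequal length]
Let $p\ge2$, let $\Sigma$ be diagonal and put $\kappa=\max_i\Sigma_{ii}/\min_i\Sigma_{ii}$. By Lemma~\ref{lem:explicit}, $\rho(\Sigma,\Lambda)>0$ if and only if $\lambda_p>0$ and $\lambda_k>\kappa\lambda_{k+1}$ for all $k<p$. A consistent tuning therefore always exists. However, the weights $(p+1-i)n^{2/3}$, given in~\cite{source} for $\kappa=1$, fail as soon as $\kappa>p/(p-1)$.
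\end{example}

\begin{example}[Two predictors]
If $p=2$, $\Sigma_{11}=\Sigma_{22}=1$ and $\Sigma_{12}=r$, then
\[
\rho(\Sigma,\Lambda)=\min\bigg\{\frac{\lambda_2-|r|\lambda_1}{\sqrt{1-r^2}},\ \frac{\lambda_1-\lambda_2}{\sqrt{2(1+|r|)}}\bigg\}.
\]
The margin is positive exactly when $|r|<\lambda_2/\lambda_1<1$, so every correlation $|r|<1$ is admissible.
\end{example}

For large $p$, a standardized design has to be nearly orthogonal. The next theorem locates the boundary up to a factor which tends to $4$.

\begin{theorem}\label{thm:near}
Let $p\ge3$, let $\Sigma$ have unit diagonal, and put $\nu=\max_i\sum_{j\ne i}|\Sigma_{ij}|$. If $\nu<1/(2p)$, then $\rho^*(\Sigma)>0$. If $\nu>2/(p-2)$, then $\rho^*(\Sigma)<0$.
\end{theorem}

The proof is in the Appendix. In particular, for equicorrelated predictors the largest admissible correlation is of order $p^{-2}$.

\appendix
\section{Appendix}

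\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
The equation $wa_k=e_i$ means that $k=p$ and $we_p=e_i$. Then $(w\Lambda)_i=\lambda_p$, and the other coordinates of $w\Lambda$ form an arbitrary signed permutation of $\Lambda^{[p]}$. By the rearrangement inequality, the minimum of $e_i'Kw\Lambda$ is $\lambda_pK_{ii}-A_i$.

For $\alpha=e_i-se_j$, the equation $wa_k=\alpha$ means that $k<p$ and that $(we_k,we_{k+1})$ equals $(e_i,se_j)$ or $(-se_j,-e_i)$. In the first case, the coordinates $i$ and $j$ of $w\Lambda$ contribute
\[
\lambda_k(K_{ii}-sK_{ij})-\lambda_{k+1}(K_{jj}-sK_{ij})
\]
to $\alpha'Kw\Lambda$. In the second case $K_{ii}$ and $K_{jj}$ are exchanged. The other coordinates form an arbitrary signed permutation of $\Lambda^{[k]}$, and their least contribution is $-J_{\Lambda^{[k]}}\big((K_{il}-sK_{jl})_{l\ne i,j}\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ON}]
Put $\theta=\sqrt n\beta/\sigma$, $\ell=\Lambda/(\sigma\sqrt n)$ and $d=\sqrt n\Delta/\sigma$. Then $\sqrt n\hat\beta/\sigma$ minimizes $\frac12\|\theta+Z-x\|_2^2+J_\ell(x)$, where $Z\sim N(0,I_p)$. By symmetry we may assume that $\theta\in\cD$. Let $H_1,\dots,H_k$ be the consecutive blocks of indices on which $\theta$ takes its distinct positive values, and let $H_0$ be the possibly empty block of zeros. A bar with index $j$ denotes the average over $H_j$.

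By Fact~\ref{fact:sub}, $\partial J_\ell(\theta)$ is the product of the permutahedra generated by $\ell_{H_1},\dots,\ell_{H_k}$ and the dual ball $C_{\ell_{H_0}}$. A vector lies in a permutahedron exactly when it has the same sum as the generator and every sum of $r$ of its coordinates is at most the sum of the $r$ largest coordinates of the generator~\cite{rado}. The dual ball has the same description with signed sums and no equality constraint~\cite{geom}. By~\eqref{eq:kkt}, the pattern is thus recovered if and only if the following three conditions hold (this is the orthogonal case of~\cite[Theorem 3.1]{modrec}).
\begin{enumerate}[label=(\roman*)]
\item For $j\ge1$ and each nonempty $A\subsetneq H_j$, the sum $\sum_{i\in A}(Z_i-\bar Z_j)$ is at most the sum of $\ell_i-\bar\ell_j$ over the first $|A|$ indices of $H_j$.
\item For each $v\in\{-1,0,1\}^{H_0}$ with $r\ge1$ nonzero entries, $v'Z_{H_0}$ is at most the sum of $\ell_i$ over the first $r$ indices of $H_0$.
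\item The numbers $s_j=\bar\theta_j+\bar Z_j-\bar\ell_j$ satisfy $s_1>\dots>s_k>0$.
\end{enumerate}

\emph{Lower bound.} For $\theta=de_1$, condition (iii) fails with probability $\tail(t_0)\ge1-e^{-\tail(t_0)}$. Next, let $E$ be the set of odd or the set of even numbers in $\{1,\dots,p\}$. Define $\theta$ by $a_i'\theta=0$ for $i\in E$ and $a_i'\theta=d$ otherwise. Conditions (i) and (ii) then say that $|a_i'Z|\le a_i'\ell$ for $i\in E$. These events are independent and have probabilities $1-2\tail(t_i)$. The probability of failure is thus at least $1-\exp\big(-2\sum_{i\in E}\tail(t_i)\big)$. For one of the two sets $E$ we have $2\sum_{i\in E}\tail(t_i)\ge T-\tail(t_0)$. The bound follows, because $\max\{\tail(t_0),T-\tail(t_0)\}\ge T/2$.

\emph{Upper bound.} As $\tail(\sqrt2)>1/13$, we may assume that $t_i\ge\sqrt2$ for all $i\ge0$. The function $e^{x^2/2}\tail(x)$ is decreasing, so
\begin{equation}\label{eq:tail}
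\tail(at)\le e^{1-a^2}\,\tail(t)\qquad(a\ge1,\ t\ge\sqrt2).
\end{equation}

Consider (i) for a block of size $m\ge2$. Let $t$ be the least $t_i$ such that $i$ and $i+1$ belong to the block. Number the weights of the block from $1$ to $m$. For $|A|=r$, the threshold in (i) equals
\[
\frac1m\sum_{i\le r<l}(\ell_i-\ell_l)\ \ge\ \frac{\sqrt2\,t}{m}\sum_{i\le r<l}(l-i)=\frac{t\,r(m-r)}{\sqrt2}.
\]
The random sum is centred Gaussian with variance $r(m-r)/m$. So the threshold is at least $t\sqrt{m(m-1)/2}$ standard deviations. By~\eqref{eq:tail}, (i) fails for this block with probability at most
\[
(2^m-2)\,e^{1-m(m-1)/2}\,\tail(t)\le2\tail(t).
\]

Consider (ii) with $m=|H_0|\ge1$, and let $t=\min_{i\in H_0}t_i$. The $l$th smallest weight in $H_0$ is at least $lt$. Hence the threshold is at least $t\sqrt r\,(2m-r+1)/2$ standard deviations. This expression is concave in $r$ and is at least $mt$ at $r=1$ and at $r=m$. So (ii) fails with probability at most
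\[
(3^m-1)\,e^{1-m^2}\,\tail(t)\le2\tail(t).
\]
Different blocks use different indices $i\ge1$. Therefore (i) or (ii) fails with probability at most $2\sum_{i\ge1}\tail(t_i)$.

Finally, consider (iii) with $k\ge1$. The variable $s_k$ has mean at least $t_0$ and variance at most $1$, so $\P(s_k\le0)\le\tail(t_0)$. Let $t=\min_{0\le i\le p}t_i$. For $j<k$ there are $j-1$ blocks before $H_j$ and at least $k-j-1$ blocks after $H_{j+1}$. Hence
\begin{align*}
\E(s_j-s_{j+1})&\ge(d-\bar\ell_j)+\bar\ell_{j+1}\\
&\ge\big(1+\sqrt2(j-1)\big)t+\big(1+\sqrt2(k-j-1)\big)t\ \ge\ \sqrt2(k-1)t .
\end{align*}
The variance of $s_j-s_{j+1}$ is at most $2$. For $k\ge2$, inequality~\eqref{eq:tail} shows that one of these differences is nonpositive with probability at most
\[
(k-1)\,e^{1-(k-1)^2}\,\tail(t)\le\tail(t)\le T .
\]
In total, $\err(\beta)\le3T$ under our assumption on the $t_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
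Write $K=\Sigma^{-1}$. Suppose first that $\nu<1/(2p)$. By the Neumann series, the absolute row sums of $K-I_p$ are at most $\nu/(1-\nu)<1/(2p-1)$. Take $\lambda_i=2(p-i)+1$. Then $\|(K-I_p)w\Lambda\|_\infty<1$ for all $w$, and $a_k'\Lambda=\|a_k\|_1$ for all $k$. Hence
\[
(wa_k)'Kw\Lambda\ge\|a_k\|_1\big(1-\|(K-I_p)w\Lambda\|_\infty\big)>0,
\]
so $\rho^*(\Sigma)>0$.

Now suppose that $\rho(\Sigma,\Lambda)\ge0$ for some $\Lambda$. We show that $\nu\le2/(p-2)$. Fix $i$ and put
\[
\mu=\frac{1}{(p-1)K_{ii}}\sum_{l\ne i}|K_{il}|,\qquad U=\sum_{l=1}^p\lambda_l,\qquad\lambda_{p+1}=0 .
\]
Choose $j\ne i$ with the least $|K_{ij}|$. The mean of $|K_{il}|$ over $l\ne i,j$ is then at least $\mu K_{ii}$. For each $k<p$, the expression in braces in Lemma~\ref{lem:explicit} is nonnegative for both signs $s$. Averaging over $s$, and using the convexity of $J_{\Lambda^{[k]}}$ and Chebyshev's sum inequality, we get
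\[
(\lambda_k-\lambda_{k+1})K_{ii}\ \ge\ J_{\Lambda^{[k]}}\big((K_{il})_{l\ne i,j}\big)\ \ge\ (U-\lambda_k-\lambda_{k+1})\,\mu K_{ii}.
\]
The inequality between the outer terms also holds for $k=p$, because $m_{e_i}\ge0$. Multiply it by $k/K_{ii}$ and sum over $k=1,\dots,p$. Chebyshev's inequality gives $\sum_k(2k-1)\lambda_k\le pU$, and so
\[
U\ \ge\ \mu\Big(\frac{p(p+1)}2\,U-\sum_{k=1}^p(2k-1)\lambda_k\Big)\ \ge\ \mu\,\frac{p(p-1)}2\,U .
\]
Therefore
\begin{equation}\label{eq:dd}
\sum_{l\ne i}|K_{il}|\le\frac2p\,K_{ii}\quad\text{for every }i .
\end{equation}
From $K\Sigma=I_p$ we have $K_{ii}\Sigma_{ij}=-\sum_{l\ne i}K_{il}\Sigma_{lj}$ for all $j\ne i$. Summing absolute values over $j$ and using~\eqref{eq:dd}, we obtain $\nu\le\frac2p(1+\nu)$. This is the required bound.
\end{proof}

\end{document}
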